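# Pareto-Optimal Returns from Demonstrations: Exact Rate Exponents for Multi-Objective Diffusion Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalist diffusion policy is often built by fitting small specialists to demonstrations and distilling their rollouts. The existing guarantee for this pipeline contains an error term that does not vanish when the tasks conflict, so it does not give Pareto-optimal returns. We determine the statistical cost of such returns.

Consider $K$ equally weighted tasks with common dynamics, KL-regularized returns and soft-optimal experts. Let $\Delta$ bound the loss of the best compromise from any state, in units of the temperature. With $n$ demonstrations per task and specialist classes of size $M$, the optimal excess loss decays as $(\log M/n)^\theta$, where
$$\theta=1/\max\{K,\,1+K\Delta\}.$$
The upper bound needs no coverage assumption, and the size of the generalist class affects only the number of rollouts. If the experts can be queried, the optimal exponent is $1/K$, so interaction improves the exponent exactly when $\Delta>1-1/K$. Chebyshev scalarization has no positive exponent. The main tool is a John–Nirenberg inequality that bounds how far a Pareto-optimal policy can stray from each expert.

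## 1 Introduction

Diffusion policies (Chi et al., 2023) are often asked to serve several objectives with one model. A common recipe trains one specialist per objective and then fits a large generalist to the specialists' rollouts (Xu et al., 2024). Building on Wegel et al. (2025), Cheng et al. (2026) analyzed this recipe as semi-supervised multi-objective learning (MOL). In their bounds, demonstrations pay only for the specialist classes, and rollouts pay for the generalist class.

Their stated goal is Pareto optimality, including Pareto optimality of the sub-optimality gaps. Their theorem for policies bounds these gaps by statistical terms plus the error of fitting all specialists with one score function. When the experts disagree, that error remains however large the generalist is.

The pipeline itself can also miss the Pareto front. Take the reference policy $\mathcal N(0,1)$ and rewards $\pm\mu a$, whose soft-optimal experts are $\mathcal N(\pm\mu,1)$. With unlimited data and capacity, score matching returns their mixture. The policy $\mathcal N(0,1)$ has strictly higher regularized return on both tasks, and it favors actions that neither expert often takes. This leads to our question:

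> *How many demonstrations are needed to learn a Pareto-optimal compromise that nobody demonstrates?*

Let $\alpha$ be the smallest weight that the scalarization can place on a task, and let $\Delta>0$ bound the conflict between the tasks. We find the best exponent $\theta$ in a rate $(\log M/n)^\theta$, allowing factors polynomial in the horizon, the range of the log-densities and $\log n$.

| Scalarization | Demonstrations | Expert queries |
|---|---|---|
| Equal weights | $1/\max\{K,1+K\Delta\}$ | $1/K$ |
| Linear | $\alpha/\max\{1,\alpha+\Delta\}$ | $\alpha$ |
| Chebyshev | $0$ | $0$ |

Our contributions are as follows.

- In Section 3.1, we prove that bounded conflict forces each expert to cover the Pareto-optimal policy, in the sense of a fractional moment. This gives a two-stage method that learns all trade-offs with $\alpha>0$ from one dataset.
- In Section 3.2, we show that its exponent is optimal. The hard instances have two actions, and their reward bound and discount factor do not depend on $n$.
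- In Section 3.3, we determine the exponent under expert queries and characterize the scalarizations that admit a positive exponent.

## 2 Preliminaries and Problem Setup

**Notations.** We write $D^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance, and $u_+=\max\{u,0\}$. The symbol $\lesssim$ hides absolute constants. For $\varepsilon\in(0,1]$, let $\omega_\theta(\varepsilon)=\varepsilon^\theta\log(e^2/\varepsilon)$.

### 2.1 Diffusion Policies and Soft-Optimal Experts

The $K\ge2$ tasks share a Markov decision process with standard Borel state and action spaces, initial distribution $\rho$ and discount $\gamma\in[0,1)$. We treat discounting as termination: after each action, the episode ends with probability $1-\gamma$. Sums over $t$ run over one episode. For a function $\varphi$ of the state, put
$$\mathcal T\varphi(s,a)=\gamma\,\mathbb E[\varphi(s')\mid s,a].$$
The case $\gamma=0$ is conditional generation with condition $s$.

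A diffusion policy draws its action by running a reverse process conditioned on the state. Only the resulting conditional law matters here. We identify a policy with its density $\pi(a|s)$ relative to a fixed reference policy, and $\int$ denotes integration over actions against that reference. The law of an episode is $\mathbb P^\pi$, or $\mathbb P^\pi_s$ when started at $s$.

Task $k$ has an unknown bounded reward $r_k$ and regularized return
$$V_k(\pi;s)=\mathbb E^\pi_s\sum_t\big[r_k(s_t,a_t)-\log\pi(a_t|s_t)\big].$$
Rewards are thus measured in units of the temperature. The expert $\pi_k^*$ maximizes $V_k$, as in Ziebart et al. (2010). We write $V_k^*$ for its value and $\mathbb P_k$ for its episode law. Telescoping the soft Bellman equation $\log\pi_k^*=r_k+\mathcal TV_k^*-V_k^*$ gives the sub-optimality gap
$$L_k(\pi;s):=V_k^*(s)-V_k(\pi;s)=\mathrm{KL}\big(\mathbb P^\pi_s\,\|\,\mathbb P^{\pi_k^*}_s\big).\tag{2.1}$$
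Let $L_k(\pi)=\mathbb E_{s\sim\rho}L_k(\pi;s)$ and $L=(L_1,\dots,L_K)$.

Every policy with bounded log-density is the expert for the reward $\log\pi$. Our results are therefore also statements about reverse KL divergence to arbitrary experts. For returns, some link such as (2.1) is needed, because an expert that only takes optimal actions does not reveal how good a compromise action is.

### 2.2 Multi-Objective Learning

We use scalarizations
$$\mathcal S(u)=\max_{\lambda\in\Lambda}\langle\lambda,u\rangle,$$
where $\Lambda$ is a compact convex subset of the probability simplex and each task has positive weight under some $\lambda\in\Lambda$. A singleton gives a linear scalarization, and the whole simplex gives the Chebyshev scalarization. Define
$$\alpha=\min_{\lambda\in\Lambda}\min_k\lambda_k\le\tfrac12,\qquad \mathcal E_{\mathcal S}(\pi)=\mathcal S(L(\pi))-\inf_{\pi'}\mathcal S(L(\pi')).$$
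The infimum is over all policies. If $\mathcal E_{\mathcal S}(\pi)\le\varepsilon$, no policy improves on $\pi$ by more than $\varepsilon$ on every task.

Optimal policies for linear scalarizations are described by the divergence correction of Hunt et al. (2019). Let $G_\lambda=\prod_k(\pi_k^*)^{\lambda_k}$, and define
$$C_\lambda(s)=-\log\int G_\lambda\, e^{-\mathcal TC_\lambda},\qquad \pi_\lambda=G_\lambda\,e^{C_\lambda-\mathcal TC_\lambda}.\tag{2.2}$$
Then every policy satisfies
$$\langle\lambda,L(\pi;s)\rangle=C_\lambda(s)+\mathrm{KL}\big(\mathbb P_s^\pi\,\|\,\mathbb P_s^{\pi_\lambda}\big).\tag{2.3}$$
Thus $C_\lambda(s)$ is the loss of the best compromise from $s$. Lemma A.1 gives the proof.

### 2.3 Two-Stage Semi-supervised Training

Let $\mathcal H_1,\dots,\mathcal H_K$ be specialist classes of size at most $M\ge2$, and let $\mathcal F$ be a finite generalist class. Networks with finite-precision weights form such classes. Fix $\delta\in(0,1)$ and set
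$$\iota=\log(4KM/\delta),\qquad \iota'=\log(4KM|\mathcal F|N/\delta).$$

**Stage one.** For each task we observe $n$ independent expert episodes, without rewards. Let $\widehat h_k$ maximize their total log-likelihood over $\mathcal H_k$. Let $\mathcal V_k$ consist of the specialists whose log-likelihood is within $\iota$ of the maximum.

**Stage two.** Collect $N$ independent rollouts of each $\widehat h_k$. With $B$ as in Assumption 3.2 below, put $\bar B=2B\lceil\log(2n)/(1-\gamma)\rceil$. Define two functions of an episode:
$$W_f=\frac{d\mathbb P^f}{\sum_k d\mathbb P^{\widehat h_k}},\qquad R_{f,h}=\frac12-\frac1{2\bar B}\,\mathrm{clip}_{[-\bar B,\bar B]}\Big(\log\frac{d\mathbb P^f}{d\mathbb P^h}\Big)\in[0,1].$$
The dynamics cancel in both ratios and need not be known. Using the logarithmic smoothing of Sakhi et al. (2024), set
$$\widehat U(f,h)=\max_{\nu\in\{1/N,2/N,\dots,1\}}\frac1{\nu N}\Big[\sum_{\text{all }KN\text{ rollouts}}\log(1+\nu W_fR_{f,h})-\iota'\Big].$$
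The generalist minimizes pessimistic estimates of its own gaps:
$$\widehat L_k(f)=\max_{h\in\mathcal V_k}\bar B\big(1-2\widehat U(f,h)\big),\qquad \widehat f_{\mathcal S}\in\arg\min_{f\in\mathcal F}\mathcal S(\widehat L(f)).$$

## 3 Main Results

All proofs are in Appendix A. We use three assumptions.

**Assumption 3.1 (Realizability).** $\pi_k^*\in\mathcal H_k$ for every $k$.

**Assumption 3.2 (Bounded log-densities).** For some $B\ge1$, every policy in $\mathcal F\cup\bigcup_k\mathcal H_k$ satisfies $|\log\pi(a|s)|\le B$.

**Assumption 3.3 (Bounded conflict).** $\inf_\pi\mathcal S(L(\pi;s))\le\Delta$ for every state $s$.

The last assumption says that a compromise of cost at most $\Delta$ is always available. It implies $C_\lambda\le\Delta$ for all $\lambda\in\Lambda$. The method of Section 2.3 does not need to know $\Delta$.

### 3.1 Pareto-Optimal Returns without a Coverage Assumption

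Offline guarantees usually assume that the density ratio between the target policy and the data is bounded, or has bounded variance. Our assumptions imply neither property. They do imply a fractional moment bound that is independent of $B$, the horizon and the dimension.

**Theorem 3.1 (Conflict controls coverage).** Let $\lambda$ have positive entries, suppose $C_\lambda\le\Delta$, and put $\mathbb Q=\mathbb P^{\pi_\lambda}$. If $0<\beta\le\lambda_k/(1-\lambda_k)$ and $\beta\Delta<\lambda_k$, then
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb Q}{d\mathbb P_k}\Big)^{\beta}\le\frac1{1-\beta\Delta/\lambda_k}.\tag{3.1}$$
Moreover, $Z=\prod_k(d\mathbb Q/d\mathbb P_k)^{\lambda_k}$ satisfies
$$\mathbb E_{\mathbb Q}Z^b\le\frac1{1-b\Delta}\qquad\text{whenever }b>0\text{ and }b\Delta<1.\tag{3.2}$$

The two restrictions on $\beta$ correspond to two ways of leaving the demonstrations of expert $k$. The other tasks can outvote that expert on a single action that it almost never takes. They can also overrule it slightly at many consecutive steps.

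**Theorem 3.2 (Upper bound).** Suppose Assumptions 3.1 and 3.2 hold, and that $\varepsilon_n=3\iota/n$ and $\varepsilon_N=\iota'/N$ are at most one. With probability at least $1-\delta$, for all $\mathcal S$ with $\alpha>0$ and all $\Delta$ satisfying Assumption 3.3,
$$\mathcal E_{\mathcal S}(\widehat f_{\mathcal S})\lesssim\frac{B\log(2n)}{1-\gamma}\Big(\varepsilon_{\rm apx}+K\,\omega_\theta(\varepsilon_n)+\omega_\vartheta(\varepsilon_N)\Big),$$
where $\varepsilon_{\rm apx}=\min_{f\in\mathcal F}\mathcal E_{\mathcal S}(f)$ and
$$\theta=\frac{\alpha}{\max\{1,\alpha+\Delta\}},\qquad\vartheta=\frac1{\max\{2,1+\Delta\}}.\tag{3.3}$$

The term $\varepsilon_{\rm apx}$ is zero as soon as $\mathcal F$ contains the optimal compromise, however much the experts disagree. This is the main difference from Theorem 3.6 of Cheng et al. (2026). The benefit of semi-supervision remains: $|\mathcal F|$ appears only in the rollout term, whose exponent does not depend on $K$.

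**Corollary 3.3 (Conditional generation).** If $\gamma=0$, Theorem 3.2 also holds with $\theta=\alpha$ and $\vartheta=1/2$, provided both statistical terms are multiplied by $e^\Delta$.

Here $\pi_\lambda$ is the normalized geometric mean of the experts. The corollary therefore also covers the estimation of such a product from samples of its factors.

**Remark 1.** The proof uses stage one only through two facts: $\mathcal V_k$ contains $\pi_k^*$ and $\widehat h_k$, and all its members satisfy $D^2(\mathbb P^h,\mathbb P_k)\le\varepsilon_n$. Any confidence set with these properties may be substituted, including one obtained from score matching and Girsanov's theorem.

### 3.2 A Matching Lower Bound

The exponent in (3.3) is at most $1/K$ even when the conflict is very small. No training method avoids this.

**Theorem 3.4 (Lower bound for demonstrations).** Fix a linear scalarization, $\Delta>0$ and any $\theta'>\theta$. There are constants $B$, $\gamma<1$ and $c>0$ with the following property.

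For all integers $1\le m\le n$, there is a family of two-action instances satisfying Assumptions 3.1–3.3, with $M=2^m$ and $\varepsilon_{\rm apx}=0$. Every learner that is given the dynamics and $n$ demonstrations per task has, on some instance of the family,
$$\mathbb E\,\mathcal E_{\mathcal S}(\widehat\pi)\ge c\,(m/n)^{\theta'}.$$

The learner may output any policy and use unlimited rollouts. The bound also covers independent state–action samples from the visitation measure, because the last pair of an episode is such a sample.

**Remark 2.** Our lower bounds use finitely many actions. To obtain continuous actions, replace them by smooth bump densities on $\mathbb R$ with disjoint compact supports. The position within a bump carries no information, so the proofs are unchanged. The experts are then smooth, compactly supported targets for a diffusion policy.

**Remark 3.** A bound on the conflict averaged over $\rho$ would give no positive exponent. To see this, start the hard instance for a large conflict $\Delta'$ with probability $\Delta/\Delta'$, and otherwise start where the experts agree. The lower bound changes by a constant factor, while its exponent tends to zero as $\Delta'\to\infty$.

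### 3.3 Expert Queries and General Scalarizations

In a *query*, the learner chooses a state and receives one independent action from each expert. This is the feedback used by DAgger (Ross et al., 2011). Queries remove the conflict from the exponent.

**Theorem 3.5 (Upper bound for queries).** Let $\mathcal S$ be linear and suppose Assumptions 3.1–3.3 hold. A learner that knows $\Delta$ and the dynamics can use $n$ queries to output a policy with
$$\mathbb E\,\mathcal E_{\mathcal S}(\widehat\pi)\le\frac{2e^{2\Delta}(K+B+1)}{1-\gamma}\Big(\frac{K\log M}{n}\Big)^{\alpha}.$$

The dependence on the weights remains, even for conditional generation.

**Theorem 3.6 (Lower bounds for queries).** Fix $\mathcal S$ and $\Delta>0$, and put $\eta=\min\{\Delta,1\}/4$. Let $m,n$ be positive integers such that $\varepsilon=m/n$ is sufficiently small in terms of $\mathcal S$. There is a family of instances satisfying Assumptions 3.1–3.3, with $\gamma=0$, $M=2^m$ and $B=O(\log\frac1{\eta\varepsilon})$, on which every learner making $n$ adaptive queries has worst-case expected excess at least

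- (a) $\eta\varepsilon^\alpha/16$, if $\alpha>0$;
- (b) $\eta/(96\log(1/\varepsilon))$, if $\alpha=0$.

In addition:

- (c) if two equally weighted tasks may have different initial distributions, the lower bound becomes $\eta/128$.

Part (c) explains why we assume a common environment. With task-dependent conditions, Pareto-optimal returns can require $e^{\Omega(B)}$ samples even when the specialist classes have two elements.

Call $\theta$ *attainable* if some learner that knows the dynamics has expected excess at most
$$p\big(B,(1-\gamma)^{-1},\log n\big)\,(\log M/n)^\theta$$
on all instances satisfying the assumptions. Here $p$ is a polynomial that may depend on $\mathcal S$ and $\Delta$.

**Corollary 3.7 (Optimal exponents).** Let $\Delta>0$.

1. For linear $\mathcal S$, the largest attainable exponent is $\alpha/\max\{1,\alpha+\Delta\}$ with demonstrations and $\alpha$ with queries. The two agree if and only if $\Delta\le1-\alpha$.
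2. For general $\mathcal S$, with either kind of feedback, a positive exponent is attainable if and only if $\alpha>0$. If also $\Delta\le1-\alpha$, the largest one is $\alpha$.

Positive weights correspond to the *proper* Pareto optima of Geoffrion (1968), at which exchange rates between objectives are bounded. Corollary 3.7 gives this notion a statistical meaning.

## 4 Related Works

Wegel et al. (2025) developed semi-supervised MOL for prediction with Bregman losses. They also showed that optimal specialists need not reveal trade-offs under the zero-one loss. Cheng et al. (2026) treated score matching and diffusion policies, with exponents that do not depend on $K$. In our setting the specialists do identify every trade-off, and the difficulty is that the identification is unstable. Sheebaelhamd et al. (2026) give minimax guarantees for discrete multi-objective imitation when the demonstrators already lie on the Pareto front.

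Haarnoja et al. (2018) and Hunt et al. (2019) studied the composition of soft-optimal policies, and (2.2) comes from that work. Products and geometric means also arise in diffusion composition (Du et al., 2023) and multi-teacher distillation (Anantaraman et al., 2026). Di et al. (2026) analyze the different objectives of off-policy and on-policy distillation. Liu et al. (2026) and Zhang et al. (2026) study online feedback for misspecified students. For one realizable expert, Foster et al. (2024) showed that behavior cloning is minimax competitive with interactive imitation. Our separation holds with realizable specialists and an unrestricted student, and it begins at an explicit level of conflict.

Pessimism over a likelihood confidence set is standard (Uehara and Sun, 2022), as are the likelihood bounds that we use (Yang and Barron, 1999; Zhang, 2006). Inequality (3.2) is an analogue of the lemma of Khas'minskii (1959). Inequality (3.1) is related to reverse Hölder inequalities for BMO martingales (Kazamaki, 1994), and its proof follows the Bellman function method (Slavin and Vasyunin, 2011). The new feature is its sharp dependence on the weight and the conflict, with no dependence on the size of individual jumps.

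## 5 Conclusion and Discussion

Pareto-optimal returns can be learned with a number of demonstrations that does not depend on the generalist's capacity. The optimal rate, however, slows with the number of objectives and, beyond a threshold, with their conflict.

Several questions remain. Our returns are regularized at the experts' temperature, and we do not treat unregularized trade-offs. The procedures are statistical and are not claimed to be computationally efficient. We have not shown that the rollout exponent $\vartheta$ is optimal, or determined the exact exponent for nonlinear scalarizations with $\alpha>0$ and $\Delta>1-\alpha$. Finally, the lower bounds are worst-case over specialist classes, and classes whose structure supports extrapolation may allow faster rates.

## A Proofs

### A.1 Preliminaries

We use $D^2\le\mathrm{KL}$ and three elementary inequalities. In each, $g$ takes values in $[0,1]$.

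Since $p\le2q+2(\sqrt p-\sqrt q)^2$,
$$\mathbb E_Pg\le2\mathbb E_Qg+2D^2(P,Q).\tag{A.1}$$
Since $1-e^{-v}\ge v/(1+v)$ for $v\ge0$, all $z>0$ and $b\ge0$ satisfy
$$\min\{\log(1/z),b\}\le(2+b)(1-\sqrt z)_+.\tag{A.2}$$
For densities $p_1,\dots,p_K$ and weights $\lambda_j\ge\alpha>0$ that sum to one,
$$\int g\prod_jp_j^{\lambda_j}\le\Big(\int g^2p_k\Big)^\alpha.\tag{A.3}$$
To prove (A.3), write the product as $p_k^\alpha\bar p^{\,1-\alpha}$. Here $\bar p$ is a geometric mean of densities, so $\int\bar p\le1$. Then apply Hölder's inequality and $g^{1/\alpha}\le g^2$.

**Lemma A.1.** Equation (2.2) has a unique bounded solution. This solution is nonnegative and satisfies (2.3). For each $\mathcal S$, some $\lambda\in\Lambda$ satisfies
$$\mathcal S(L(\pi_\lambda))=\langle\lambda,L(\pi_\lambda)\rangle.\tag{A.4}$$
For any such $\lambda$, every policy obeys $\mathcal E_{\mathcal S}(\pi)\ge\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi_\lambda})$.

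*Proof.* The map $C\mapsto-\log\int G_\lambda e^{-\mathcal TC}$ is a $\gamma$-contraction in the supremum norm. It preserves nonnegativity because $\int G_\lambda\le1$. By (2.1),
$$\langle\lambda,L(\pi;s)\rangle=\mathbb E_s^\pi\sum_t\log\frac{\pi}{G_\lambda}=\mathbb E_s^\pi\sum_t\Big[\log\frac\pi{\pi_\lambda}+C_\lambda-\mathcal TC_\lambda\Big].$$
The last two terms telescope to $C_\lambda(s)$, which proves (2.3). This calculation also covers history-dependent policies.

The contraction depends continuously on $\lambda$, so $\log\pi_\lambda$ is continuous in the supremum norm and $L(\pi_\lambda)$ is continuous. Let $\lambda$ maximize $c(\lambda)=\inf_\pi\langle\lambda,L(\pi)\rangle$ over $\Lambda$. For $\lambda'\in\Lambda$ and $t\in(0,1]$, put $\lambda^t=\lambda+t(\lambda'-\lambda)$. Then
$$\langle\lambda^t,L(\pi_{\lambda^t})\rangle=c(\lambda^t)\le c(\lambda)\le\langle\lambda,L(\pi_{\lambda^t})\rangle.$$
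Hence $\langle\lambda'-\lambda,L(\pi_{\lambda^t})\rangle\le0$. Letting $t\to0$ gives (A.4). The last claim follows from (2.3) and $\mathcal S(u)\ge\langle\lambda,u\rangle$. ∎

### A.2 Proofs for Section 3.1

**Lemma A.2.** Let $l\in(0,1]$, $\beta>0$ and $d\in\mathbb R$ satisfy $l/\beta\ge\max\{1-l,d\}$. For all real $x,w$,
$$e^{\beta x}\big(d-lx-(1-l)w\big)\le d+(l-\beta d)(e^{-x}-1)+(1-l)(e^{-w}-1).$$

*Proof.* The left side minus the right side is affine in $d$, with slope $e^{\beta x}-1+\beta(e^{-x}-1)\ge0$. It therefore suffices to take $d=l/\beta$.

Put $u=\beta x$. Convexity gives $e^{-w}\ge e^u(1-w-u)$, that is, $-we^u\le e^{-w}-e^u(1-u)$. The left side of the claim is then
$$d\,e^u(1-u)-(1-l)we^u\le\big(d-(1-l)\big)e^u(1-u)+(1-l)e^{-w}.$$
The result follows from $d\ge1-l$ and $e^u(1-u)\le1$. ∎

**Proof of Theorem 3.1.** Put $l=\lambda_k$ and $c=l/\beta-\Delta>0$. At a state $s$, define
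$$x=\log\frac{\pi_\lambda}{\pi_k^*},\qquad w=\log\frac{\pi_\lambda}{\prod_{j\ne k}(\pi_j^*)^{\lambda_j/(1-l)}},\qquad d=C_\lambda(s)+c\le\frac l\beta.$$
For $a\sim\pi_\lambda(\cdot|s)$, we have $\mathbb Ee^{-x}\le1$ and $\mathbb Ee^{-w}\le1$. Equation (2.2) gives
$$d-lx-(1-l)w=\mathcal TC_\lambda(s,a)+c.$$
The coefficients $l-\beta d$ and $1-l$ in Lemma A.2 are nonnegative. Taking expectations in that lemma therefore yields
$$\mathbb E_{a\sim\pi_\lambda(\cdot|s)}\big[e^{\beta x}(\mathcal TC_\lambda+c)\big]\le C_\lambda(s)+c.$$
After termination, set $C_\lambda=0$ and $x=0$. Then
$$\exp\Big(\beta\sum_{i<t}x_i\Big)\big(C_\lambda(s_t)+c\big)$$
is a nonnegative supermartingale under $\mathbb Q$. Its initial value is at most $\Delta+c$, and it converges almost surely to $c\,(d\mathbb Q/d\mathbb P_k)^\beta$. Fatou's lemma bounds the moment by $(\Delta+c)/c$, which is (3.1).

For (3.2), repeat the argument with $l=1$, $\beta=b$, $x=\log(\pi_\lambda/G_\lambda)$ and $w=0$. ∎

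**Lemma A.3.** In the setting of Theorem 3.1, suppose all $\lambda_k\ge\alpha>0$, and let $\varepsilon\in(0,1]$.

1. If $0\le g\le1$ and $\mathbb E_{\mathbb P_k}g^2\le\varepsilon$, then $\mathbb E_{\mathbb Q}g\le2\omega_\theta(\varepsilon)$.
2. If $0<\nu\le2\varepsilon^{1-\vartheta}$, then $\mathbb E_{\mathbb Q}\min\{1,\nu Z\}\le4\omega_\vartheta(\varepsilon)$.

*Proof.* Let $\zeta=1/\log(e^2/\varepsilon)$, so that $\varepsilon^{-\zeta/2}\le2$. Recall that $\theta,\vartheta\le1/2$.

For part 1, take $\beta=(1-\zeta)\alpha/\max\{1-\alpha,\Delta\}\le1$. The moment in (3.1) is at most $1/\zeta$, and $\beta/(1+\beta)\ge(1-\zeta)\theta$. Since $(1+\beta)/\beta\ge2$, Hölder's inequality under $\mathbb P_k$ gives
$$\mathbb E_{\mathbb Q}g\le\zeta^{-1}\big(\mathbb E_{\mathbb P_k}g^{(1+\beta)/\beta}\big)^{\beta/(1+\beta)}\le\zeta^{-1}\varepsilon^{(1-\zeta)\theta}\le2\omega_\theta(\varepsilon).$$

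For part 2, take $b=(1-\zeta)/\max\{1,\Delta\}$. By (3.2), the expectation is at most $\nu^b\,\mathbb E_{\mathbb Q}Z^b\le2\zeta^{-1}\varepsilon^{(1-\zeta)\vartheta}\le4\omega_\vartheta(\varepsilon)$. ∎

**Proof of Theorem 3.2.**

**Step 1: the specialists.** For $h\in\mathcal H_k$, let $X_h$ be the likelihood ratio of $h$ to $\pi_k^*$ on the $n$ demonstrations. Then
$$\mathbb EX_h=1,\qquad\mathbb E\sqrt{X_h}\le\exp\big(-nD^2(\mathbb P^h,\mathbb P_k)/2\big).$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$, all $k$ and $h$ satisfy
$$\log X_h\le\iota,\qquad nD^2(\mathbb P^h,\mathbb P_k)\le2\iota-\log X_h.$$
The first inequality gives $\pi_k^*\in\mathcal V_k$. Every $h\in\mathcal V_k$ has $\log X_h\ge-\iota$, so the second gives $D^2(\mathbb P^h,\mathbb P_k)\le\varepsilon_n$. In particular,
$$g_h:=\big(1-\sqrt{d\mathbb P^h/d\mathbb P_k}\big)_+\quad\text{satisfies}\quad\mathbb E_{\mathbb P_k}g_h^2\le\varepsilon_n\qquad(h\in\mathcal V_k).\tag{A.5}$$

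**Step 2: the rollouts.** Condition on the demonstrations and fix $f,h,\nu$. Write $W=W_f$ and $R=R_{f,h}$. By independence and $1+u\le e^u$, the products over all rollouts satisfy
$$\mathbb E\prod(1+\nu WR)\le e^{\nu N\mathbb E^fR},\qquad \mathbb E\prod\frac1{1+\nu WR}\le\exp\Big(-\nu N\,\mathbb E^f\frac R{1+\nu WR}\Big).$$
Also $R-R/(1+\nu WR)\le\min\{1,\nu W\}$. Markov's inequality and a union bound show that, with probability at least $1-\delta/2$, for all $f,h,\nu$,
$$0\le\mathbb E^fR_{f,h}-\widehat U(f,h)\le\mathbb E^f\min\{1,\nu W_f\}+2\varepsilon_N/\nu.\tag{A.6}$$
We now work on these two events. Neither depends on $\mathcal S$ or $\Delta$.

**Step 3: coverage of the comparator.** Take $\lambda$ from Lemma A.1 and put $\mathbb Q=\mathbb P^{\pi_\lambda}$. Let $f\in\mathcal F$ attain $\varepsilon_{\rm apx}$. Then $D^2(\mathbb P^f,\mathbb Q)\le\varepsilon_{\rm apx}$. By (A.1), (A.5) and Lemma A.3,
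$$\mathbb E^fg_h\le4\omega_\theta(\varepsilon_n)+2\varepsilon_{\rm apx}\qquad(h\in\mathcal V_k).\tag{A.7}$$

Choose a grid point $\nu\in[\varepsilon_N^{1-\vartheta},2\varepsilon_N^{1-\vartheta}]$. One exists because $1/N\le\varepsilon_N\le1$. Define
$$A_0=\{d\mathbb P^f/d\mathbb Q>4\},\qquad A_k=\{d\mathbb P^{\widehat h_k}/d\mathbb P_k<1/4\}.$$
Then $\mathbb P^f(A_0)\le4D^2(\mathbb P^f,\mathbb Q)$ and $\mathbf 1_{A_k}\le2g_{\widehat h_k}$. Outside these events $W_f\le16Z$, because a sum of densities dominates their geometric mean. Apply (A.1) to $\min\{1,16\nu Z+\sum_{k\ge1}\mathbf 1_{A_k}\}$, and then use Lemma A.3. This gives
$$\mathbb E^f\min\{1,\nu W_f\}+2\varepsilon_N/\nu\lesssim\Xi,\qquad \Xi:=\varepsilon_{\rm apx}+K\omega_\theta(\varepsilon_n)+\omega_\vartheta(\varepsilon_N).\tag{A.8}$$

**Step 4: pessimism.** The episode length $T$ is geometric under every policy. Log-likelihood ratios between policies in our classes are bounded by $2BT$ in absolute value. With $H=\bar B/(2B)$, clipping therefore changes their expectations by at most
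$$2B\,\mathbb E(T-H)_+=2B\gamma^H/(1-\gamma)\le\bar B/n.$$
Since $\pi_k^*\in\mathcal V_k$, the first inequality of (A.6) gives
$$L_k(f')\le\widehat L_k(f')+\bar B/n\qquad\text{for all }f'\in\mathcal F.$$
For the comparator $f$ and any $h\in\mathcal V_k$, (A.2) gives
$$\mathrm{KL}(\mathbb P^f\|\mathbb P^h)=L_k(f)+\mathbb E^f\log\frac{d\mathbb P_k}{d\mathbb P^h}\le L_k(f)+(2+\bar B)\,\mathbb E^fg_h+\frac{\bar B}n.$$
Together with (A.6)–(A.8), this shows $\widehat L_k(f)\le L_k(f)+O(\bar B\Xi)$. The function $\mathcal S$ is monotone and commutes with adding a constant to all coordinates. Hence
$$\mathcal S(L(\widehat f_{\mathcal S}))\le\mathcal S(\widehat L(\widehat f_{\mathcal S}))+\frac{\bar B}n\le\mathcal S(\widehat L(f))+\frac{\bar B}n\le\mathcal S(L(f))+O(\bar B\Xi).$$
Subtracting the optimal value completes the proof. ∎

**Proof of Corollary 3.3.** If $\gamma=0$, then $Z=e^{C_\lambda(s)}\le e^\Delta$. Inequality (A.3), applied to the episode laws, replaces the first bound of Lemma A.3 by $e^\Delta\varepsilon^\alpha$. For $\vartheta=1/2$, the second bound becomes $\nu Z\le2e^\Delta\sqrt\varepsilon$. The rest of the proof is unchanged. ∎

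### A.3 Proofs for Section 3.2

Both lower bounds use the following form of Assouad's argument.

**Lemma A.4.** Consider instances indexed by a uniformly random $\sigma\in\{\pm1\}^m$. Suppose there are $m$ special states, called leaves, of which an episode visits at most one, at most once. Assume that:

1. the policy $\pi_\lambda$ reaches leaf $j$ with probability $q/m$, independently of $\sigma$, and there plays a distribution $\pi^{\sigma_j}$;
2. there is a data-dependent set $\mathcal U$ with $\mathbb E|\mathcal U|\ge m/2$ such that, given the data, $\sigma_j$ is uniform for each $j\in\mathcal U$.

Then every learner satisfies $\mathbb E\,\mathrm{KL}(\mathbb P^{\widehat\pi}\|\mathbb P^{\pi_\lambda})\ge\frac q8D^2(\pi^+,\pi^-)$.

*Proof.* Let $\widehat p(j,a)$ be the probability that $\widehat\pi$ reaches leaf $j$ and plays $a$ there. By data processing, the KL divergence is at least
$$\sum_j\sum_a\Big(\sqrt{\widehat p(j,a)}-\sqrt{q\,\pi^{\sigma_j}(a)/m}\Big)^2.$$
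For $j\in\mathcal U$, average over $\sigma_j$ and use $\frac12[(u-v)^2+(u-w)^2]\ge\frac14(v-w)^2$. The $j$th term has conditional expectation at least $\frac q{4m}D^2(\pi^+,\pi^-)$. Summing over $\mathcal U$ proves the claim. ∎

**Proof of Theorem 3.4.** Relabel the tasks so that $\lambda_1=\alpha$, and put $\eta=\min\{\Delta,1\}/4$. The reference policy is uniform. We specify the experts and take their log-densities as rewards. Experts $2,\dots,K$ are identical and known to the learner.

**Step 1: the chain.** The episode starts at the first of $J$ chain states, each with actions *go* and *quit*. Quitting leads to an absorbing state where all experts follow the reference. Going leads to the next chain state or, from the last one, to a uniformly random leaf. On the chain, expert 1 goes with probability $p$, and the other experts go with probability $o$.

At leaf $j$, call the two actions $\pm1$. Both lead to the absorbing state. Expert 1 plays $a$ with probability proportional to $e^{\eta\sigma_ja}$, and the others play uniformly. At a leaf, $C_\lambda\le\alpha\log\cosh\eta\le\Delta$, and this value does not depend on $\sigma_j$. Hence $\pi_\lambda$ does not depend on $\sigma$ along the chain. At the leaves,
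$$\pi^\pm(a)\propto e^{\pm\alpha\eta a},\qquad D^2(\pi^+,\pi^-)=2-2/\cosh(\alpha\eta)>0.$$

**Step 2: the parameters.** Expert 1 advances one step with probability $p_1=\gamma p$. We choose $p,o,\gamma$, independently of $J$, so that $C_\lambda\le\Delta$ and $\pi_\lambda$ advances from each chain state with probability at least $q_1\ge p_1^{\theta'}$. Since $\theta=\min\{\alpha,\alpha/(\alpha+\Delta)\}$, one of two cases applies.

*Case $\theta'>\alpha$.* Take $\gamma=1/2$, $o=\eta$ and $p\le\eta$. Quitting immediately costs at most $-\log(1-\eta)\le\Delta$, so $C_\lambda\le\Delta$. By (2.2), we may take $q_1=\frac12p^\alpha\eta e^{-\Delta}$. As $p\to0$, $\log q_1/\log p_1\to\alpha$. A sufficiently small fixed $p$ therefore works.

*Case $\theta'>\alpha/(\alpha+\Delta)$.* For small $u>0$, take
$$\gamma=1-u,\qquad o=1-u^4,\qquad p=\exp\big(-(u\Delta-2u^4)/\alpha\big).$$
The immediate weighted cost of going is $-\alpha\log p-(1-\alpha)\log o\le u\Delta$. Backward induction gives $C_\lambda\le u\Delta+\gamma\Delta=\Delta$. By (2.2) and $\alpha\le1/2$, the policy $\pi_\lambda$ quits with probability at most $e^\Delta u^{4(1-\alpha)}\le e^\Delta u^2$. We may thus take $q_1=(1-u)(1-e^\Delta u^2)$. As $u\to0$,
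$$\frac{\log q_1}{\log p_1}\longrightarrow\frac1{1+\Delta/\alpha}=\frac\alpha{\alpha+\Delta}.$$
A sufficiently small fixed $u$ therefore works.

In either case, the experts' log-densities are bounded by a constant. By (2.2), so are those of the $2^m$ optimal policies, which we take as $\mathcal F$.

**Step 3: the length.** Let $J$ be the least integer with $p_1^J\le m/(2n)$. The demonstrations of expert 1 visit at most $m/2$ leaves in expectation, and the signs at the other leaves remain uniform given the data. The policy $\pi_\lambda$ reaches a leaf with probability
$$q\ge q_1^J\ge p_1^{J\theta'}\ge\big(p_1m/(2n)\big)^{\theta'}.$$
Lemma A.4 and (2.3) complete the proof. ∎

### A.4 Proofs for Section 3.3

**Proof of Theorem 3.5.** Write $C=C_\lambda$ and $G=G_\lambda$.

**Step 1: the algorithm.** Let $\mathcal A$ be the set of tuples in $\prod_k\mathcal H_k$ with $\int\prod_kh_k^{\lambda_k}\ge e^{-\Delta}$ at every state. By (2.2), it contains the true tuple. Start from the uniform prior on $\mathcal A$.

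In each round, let $\bar h_k$ be the posterior mean of $h_k$, and put $\bar G=\prod_k\bar h_k^{\lambda_k}$. Concavity of the geometric mean gives $e^{-\Delta}\le\int\bar G\le1$. Solve the clipped recursion
$$\widetilde C=-\log\int\bar G\,e^{-\mathcal T\widehat C},\qquad\widehat C=\min\{\widetilde C,\Delta\},$$
which is a contraction on $[0,\Delta]$-valued functions. Then $\widetilde C\le2\Delta$, so the policy
$$\pi=\bar G\,e^{\widetilde C-\mathcal T\widehat C}\quad\text{satisfies}\quad\pi\le e^{2\Delta}\bar G.$$
Simulate one episode of $\pi$, query its last state, and update the posterior. After $n$ rounds, output the policy of a uniformly random round.

**Step 2: only on-policy errors matter.** Fix a round and put $\xi=\widetilde C-\widehat C\ge0$. Telescoping gives
$$\mathcal E_{\mathcal S}(\pi)=\mathbb E_\rho(\widehat C-C)+\mathbb E^\pi\sum_t\Big[\xi+\log\frac{\bar G}G\Big].\tag{A.9}$$
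Let $Y=(e^{\widehat C-C}-1)_+$. Using $G\le\bar G+(G-\bar G)_+$ and then Jensen's inequality,
$$e^{\widetilde C-C}=e^{\widetilde C}\int Ge^{-\mathcal TC}\le\int\pi\,e^{\mathcal T(\widehat C-C)}+e^{2\Delta}\int(G-\bar G)_+\le1+\int\pi\,\mathcal TY+e^{2\Delta}\int(G-\bar G)_+.$$
Here Jensen's inequality treats termination as a next state where $\widehat C=C=0$.

We also have $Y+\xi\le(e^{\widetilde C-C}-1)_+$. This is an equality when $\xi=0$. When $\xi>0$, we have $\widehat C=\Delta\ge C$, so $e^{\widetilde C-C}=e^\xi e^{\widehat C-C}\ge e^{\widehat C-C}+\xi$. Therefore
$$Y+\xi\le\int\pi\,\mathcal TY+e^{2\Delta}\int(G-\bar G)_+.$$
Sum this inequality along an episode of $\pi$ and use $\widehat C-C\le Y$. Equation (A.9) becomes
$$\mathcal E_{\mathcal S}(\pi)\le\mathbb E^\pi\sum_t\Big[e^{2\Delta}\int(G-\bar G)_++\int\pi\log\frac{\bar G}G\Big](s_t).\tag{A.10}$$

**Step 3: the one-step errors.** Let $\kappa(s)$ be the KL divergence of the true joint law of the $K$ answers at $s$ relative to their posterior predictive law. By data processing, $D^2(\pi_k^*(\cdot|s),\bar h_k(\cdot|s))\le\kappa(s)$ for all $k$. Since
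$$(G-\bar G)_+\le2G\sum_k\Big(1-\sqrt{\bar h_k/\pi_k^*}\Big)_+,$$
inequality (A.3) gives $\int(G-\bar G)_+\le2K\kappa^\alpha$. Similarly, $\log(\bar h_k/\pi_k^*)\le2B$, so (A.2) and (A.3) give
$$\int\pi\log\frac{\bar G}G\le e^{2\Delta}(2+2B)\sum_k\lambda_k\int\bar G\Big(1-\sqrt{\pi_k^*/\bar h_k}\Big)_+\le e^{2\Delta}(2+2B)\kappa^\alpha.$$
For any bounded $\varphi$, $\mathbb E^\pi\sum_t\varphi(s_t)=(1-\gamma)^{-1}\mathbb E^\pi\varphi(s_T)$. Thus (A.10) implies
$$\mathcal E_{\mathcal S}(\pi)\le\frac{2e^{2\Delta}(K+B+1)}{1-\gamma}\,\mathbb E^\pi\big[\kappa(s_T)^\alpha\big].$$

**Step 4: summing over rounds.** The product of the predictive densities equals the prior average of the likelihoods, which is at least the true likelihood divided by $|\mathcal A|$. Hence the expected values of $\kappa$ at the $n$ queried states sum to at most $\log|\mathcal A|\le K\log M$. Averaging over rounds and applying Jensen's inequality completes the proof. ∎

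**Proof of Theorem 3.6.** Relabel the tasks so that $\min_{\lambda\in\Lambda}\lambda_1=\alpha$. The initial state is uniform on $m$ leaves, and the actions are $0,+1,-1$. At leaf $j$, list the actions as $(0,\sigma_j,-\sigma_j)$ and give them probabilities
$$\pi_1^*=(1-\eta\varepsilon-\eta\varepsilon^2,\ \eta\varepsilon,\ \eta\varepsilon^2),\qquad \pi_2^*=\dots=\pi_K^*=(1-2\eta,\ \eta,\ \eta).$$
Playing $0$ has gap at most $-\log(1-2\eta)\le4\eta\le\Delta$ on every task, so Assumption 3.3 holds. The log-densities are $O(\log\frac1{\eta\varepsilon})$.

Whichever state is queried, expert 1 gives a nonzero answer with probability at most $2\eta\varepsilon$. The expected number of such answers is at most $m/2$. The sign of any leaf without such an answer remains uniform given the data.

For a weight vector $\lambda$, put $z=\varepsilon^{\lambda_1}$. The geometric mean of the experts has masses $(G_0,\eta z,\eta z^2)$, where $G_0\in[1/2,1]$, and its total mass is at most one. Thus $D^2(\pi^+,\pi^-)\ge2\eta z(1-\sqrt z)^2$. Lemma A.4 gives
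$$\mathbb E\,\mathrm{KL}(\mathbb P^{\widehat\pi}\|\mathbb P^{\pi_\lambda})\ge\eta z/16\qquad\text{whenever }z\le1/4.\tag{A.11}$$
By Lemma A.1, it remains to find $\lambda\in\Lambda$ satisfying (A.4).

Put $\ell=\log(1/\varepsilon)$, and assume $\ell\ge16$. The sign of $L_1(\pi_\lambda)-L_2(\pi_\lambda)=\mathbb E^{\pi_\lambda}\log(\pi_2^*/\pi_1^*)$ is the sign of
$$-G_0c_0+\eta z\ell+2\eta z^2\ell,\qquad c_0=\log\frac{1-\eta\varepsilon-\eta\varepsilon^2}{1-2\eta}\in[\eta,4\eta].$$
This expression is nonpositive for $z\le1/(6\ell)$ and nonnegative for $z=4/\ell$.

*Part (a).* Take $\lambda\in\Lambda$ with $\lambda_1=\alpha$. For small $\varepsilon$ we have $z=\varepsilon^\alpha\le1/(6\ell)$, so $L_1\le L_2=\dots=L_K$ at $\pi_\lambda$. The maximum defining $\mathcal S$ is then attained by the smallest weight on task 1. Hence (A.4) holds, and (A.11) gives the claim.

*Part (b).* By continuity in $\lambda_1$, some $z\in[1/(6\ell),4/\ell]$ makes all gaps of $\pi_\lambda$ equal. The corresponding weight satisfies $\lambda_1\le\log(6\ell)/\ell$. The set $\Lambda$ is convex and contains vectors with zero and with positive first entry. For small $\varepsilon$, it therefore contains a vector with this value of $\lambda_1$. Then (A.4) holds, and (A.11) gives $\eta/(96\ell)$.

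*Part (c).* Let $a=(\log4)/\ell$. Task 2 starts at a uniform leaf. Task 1 does so with probability $v=a/(1-a)$, and otherwise starts at an extra state where the experts agree. On the leaves, the equally weighted objective is $(1+v)/2$ times the objective with weights $(a,1-a)$. Since $\varepsilon^a=1/4$, (2.3) and (A.11) give expected excess at least $\eta/128$. ∎

**Proof of Corollary 3.7.** For the upper bounds, let $\mathcal F$ contain an optimal policy for each tuple of specialists that satisfies Assumption 3.3. By (2.2), these policies have log-densities bounded by $B+\Delta$. Apply Theorem 3.2 with $\delta=1/(2n)$ and large $N$. On the failure event, or if $\varepsilon_n>1$, use the trivial bound $(2B+\Delta)/(1-\gamma)$.

This bound also transfers to queries. An expert episode can be simulated by querying its successive states. Since episode lengths are geometric, $n$ queries yield at least of order $(1-\gamma)n/(K\log(2Kn))$ episodes per task with probability at least $1-1/n$, which affects only the polynomial factor. For linear scalarizations, Theorem 3.5 gives the exponent $\alpha$.

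The lower bounds follow from Theorems 3.4 and 3.6 with $m=1$ and $n\to\infty$. Theorem 3.6 applies to demonstrations as well, since at $\gamma=0$ a demonstration is a query at a random state. ∎
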